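\documentclass[11pt]{article}

\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\X}{\mathbb{X}}
\newcommand{\Y}{\mathbb{Y}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Pow}{\mathcal{P}}
\newcommand{\dens}{\operatorname{dens}}

\begin{document}

\title{Strong Measurability and Record Distances in Metric Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  We give a short, self-contained proof of three criteria, collected by
  Mirzaei and Qiu, for a Borel measurable map into a metric space to be
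  strongly measurable. Essential separability of the range is necessary and
  sufficient. It is automatic under the continuum hypothesis if the
  $\sigma$-algebra of the domain is countably generated. It is also automatic
  if the measure is $\sigma$-finite and the density of the target lies below
  every real-valued measurable cardinal.

  The simplification concerns the last criterion, which is the only difficult
  one. We well-order a dense set and weight each of its points by the amount
  by which it lowers the distance to the value of the map. Integrating the
  weights gives one finite measure on the dense set, and the closure of its
  atoms contains almost every value of the map. Neither paracompactness nor a
  $\sigma$-disjoint base is needed.
\end{abstract}

\section{Introduction}

Throughout, $(\X,\M,\mu)$ is a measure space, $(\Y,d)$ is a metric space that
need not be separable, and
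\[
  G\colon(\X,\M)\to(\Y,\B(\Y))
\]
is measurable. We ask when $G$ is an almost everywhere limit of simple maps,
that is, when it is strongly measurable. Mirzaei and Qiu
\cite[Theorem~1.1]{MQ} gather three answers into one theorem, on which they
base their approximations of stochastic processes and control problems. Our
purpose is to give a simpler proof of that theorem.

We write $\dens(\Y)$ for the least cardinality of a dense subset of $\Y$,
$\mathfrak c$ for $2^{\aleph_0}$, and CH for the continuum hypothesis. The
three assertions below are proved in Theorems~\ref{thm:range},
\ref{thm:domain} and~\ref{thm:target}, respectively.

\begin{theorem}\label{thm:main}
  The following hold for every measurable map $G$ as above.
  \begin{enumerate}[(i)]
    \item Strong measurability of $G$ is equivalent to essential separability
          of its range.
    \item Assume CH. If $\M$ is countably generated, for instance if it is the
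          Borel $\sigma$-algebra of a second-countable space, then $G$ is
          strongly measurable.
    \item Let $\mu$ be finite or $\sigma$-finite. If $\dens(\Y)<\kappa$ for
          every real-valued measurable cardinal $\kappa$, then $G$ is strongly
          measurable. The condition on $\Y$ is satisfied if CH holds and
          $\dens(\Y)\le\mathfrak c$, and it is satisfied by all $\Y$ if there
          are no real-valued measurable cardinals.
  \end{enumerate}
\end{theorem}

\noindent
Assertion~(i) is the metric form of Pettis' theorem \cite{Pettis}; see
\cite[Section~21.4]{Schechter}. Assertion~(ii) follows by counting sets. Each
takes only a few lines, and we keep the usual arguments, the second being a
direct version of the one in \cite{MQ}.

The substance of the theorem is assertion~(iii), which goes back to Marczewski
and Sikorski \cite[Theorem~III]{MS}; see also \cite[2.2.16]{Federer},
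\cite[Proposition~7.2.10]{Bogachev} and \cite[Theorem~3.13]{Pestov}. The
proofs known to us have three stages. First, a base or an open cover is
decomposed or refined into countably many disjoint families; in \cite{MQ} this
is done by quoting the existence of a $\sigma$-disjoint base, a consequence of
Stone's paracompactness theorem \cite{Stone}. Next, each family is given an
auxiliary measure, to which the cardinal hypothesis is applied. Finally, a
separate argument shows that the part of $\Y$ not discarded as null is
separable.

Our proof omits the first and third stages and uses a single auxiliary measure.
Well-order a dense set $D\subseteq\Y$. For $y\in\Y$, call $a\in D$ a
\emph{record} if $d(y,a)$ is smaller than both $1$ and the distance from $y$ to
the set of predecessors of $a$, and let $w_a(y)$ be the margin by which it beats
the smaller of the two. These margins add up to at most $1$, and the records come
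arbitrarily close to $y$. For finite $\mu$, the formula
\[
  \pi(E)=\int_\X\sum_{a\in E}w_a(G(x))\,\mu(dx)
\]
defines a finite measure on all subsets of $D$. The cardinal hypothesis forces
$\pi$ to live on a countable set $C$. For almost every $x$, all records of
$G(x)$ then belong to $C$, so that $G(x)\in\overline C$.

The ingredients have precedents. Passing to the first member of a well-ordered
cover that contains a given point is the device of Stone \cite{Stone} and Rudin
\cite{Rudin}. The closest earlier construction is Dydak's
\cite[Lemma~2.16]{Dydak}, which builds partitions of unity from the functions
$(f_a-\sup_{b<a}f_b)^+$; our weights are the case $f_a=(1-d(\cdot,a))^+$.
Testing a measure against a partition of unity is also an established idea;
see \cite{SW}. The facts about cardinals are Ulam's \cite{Ulam}. What we add is
the observation that, when the weights are formed from distances to a dense
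set, one family handles all scales at once and the atoms of $\pi$ are
themselves the required countable set. We have not found this argument in the
literature. None of the cited results is used as an input: everything beyond
elementary measure theory and set theory is proved below.

Section~\ref{sec:prelim} fixes the terminology and proves assertion~(i).
Section~\ref{sec:equiv} proves assertions~(ii) and~(iii).

\section{Preliminaries}\label{sec:prelim}

We work in ZFC and assume CH only where it is named. We take $\X$, and hence
$\Y$, to be nonempty, the other case being trivial.

\subsection{Simple maps and strong measurability}

A null set is a member of $\M$ of measure zero, and ``almost everywhere''
means outside a null set. The measure $\mu$ need not be complete.

\begin{definition}
  A map $\X\to\Y$ is \emph{simple} if it is measurable and has finite range.
  The map $G$ is \emph{strongly measurable} if some sequence of simple maps
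  converges to it almost everywhere. It has \emph{essentially separable range}
  if, for some null set $N$, a separable subset of $\Y$ contains
  $G(\X\setminus N)$.
\end{definition}

The last condition can be restated as follows:
\begin{equation}\label{eq:sep}
  \text{there is a countable $C\subseteq\Y$ such that $G(x)\in\overline C$ for
  almost every $x$.}
\end{equation}

\subsection{The range criterion}

\begin{theorem}\label{thm:range}
  The measurable map $G$ is strongly measurable if and only if \eqref{eq:sep}
  holds.
\end{theorem}

\begin{proof}
  If simple maps $G_n$ converge to $G$ almost everywhere, take
  $C=\bigcup_nG_n(\X)$. Conversely, let $C$ be as in \eqref{eq:sep}. We may
  take it nonempty and list it as $c_1,c_2,\dots$, with repetitions allowed.
  Let $G_n(x)$ be the first of $c_1,\dots,c_n$ that is nearest to $G(x)$. This
  choice is determined by finitely many comparisons between the measurable
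  functions $d(G(\cdot),c_k)$, so $G_n$ is simple. Whenever
  $G(x)\in\overline C$,
  \[
    d(G_n(x),G(x))=\min_{k\le n}d(c_k,G(x))\longrightarrow0.\qedhere
  \]
\end{proof}

\section{From measurability to strong measurability}\label{sec:equiv}

It remains to verify \eqref{eq:sep} under each of the two sets of hypotheses.

\subsection{Countably generated domains}

Recall that a countably generated $\sigma$-algebra has at most $\mathfrak c$
members. Indeed, it is obtained from its generators by adjoining complements
and countable unions in $\omega_1$ successive stages, and each stage contains
at most $\mathfrak c^{\aleph_0}=\mathfrak c$ sets. The Borel $\sigma$-algebra
of a second-countable space is countably generated, since a countable base
generates it.

\begin{theorem}\label{thm:domain}
  Assume CH, and let $\M$ be countably generated. Then $G(\X)$ is separable,
  and $G$ is strongly measurable whatever the measure $\mu$.
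\end{theorem}

\begin{proof}
  By Zorn's lemma, choose a maximal set $A_n\subseteq G(\X)$ whose points are
  at mutual distance at least $1/n$. Every $E\subseteq A_n$ is closed in $\Y$
  and satisfies $G(G^{-1}(E))=E$. Thus $E\mapsto G^{-1}(E)$ injects
  $\Pow(A_n)$ into $\M$, and
  \[
    |A_n|<2^{|A_n|}\le|\M|\le\mathfrak c.
  \]
  By CH, $A_n$ is countable. By maximality, $C=\bigcup_nA_n$ is dense in
  $G(\X)$, so Theorem~\ref{thm:range} applies.
\end{proof}

\subsection{Record distances and \texorpdfstring{$\sigma$}{sigma}-finite measures}

\begin{definition}
  A cardinal $\kappa$ is \emph{real-valued measurable} if $\Pow(\kappa)$
  carries a countably additive probability measure for which every singleton
  is null and every union of fewer than $\kappa$ null sets is null.
\end{definition}

The next lemma translates the cardinal hypothesis into the form in which it is
used. Both parts are classical, and both are quoted in \cite{MQ}. We give the
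standard proofs to keep the paper self-contained.

\begin{lemma}[Ulam \cite{Ulam}]\label{lem:ulam}\leavevmode
  \begin{enumerate}[(a)]
    \item If $|D|$ lies below every real-valued measurable cardinal, then each
          finite measure $\pi$ on $\Pow(D)$ satisfies $\pi(D\setminus C)=0$ for
          some countable $C\subseteq D$.
    \item Every real-valued measurable cardinal exceeds $\aleph_1$.
  \end{enumerate}
\end{lemma}

\begin{proof}
  (a) The set $C=\{a\in D:\pi(\{a\})>0\}$ is countable. Suppose that
  $\pi(D\setminus C)>0$. Since $D\setminus C$ is a union of null singletons,
  there is a least cardinal $\kappa\le|D|$ for which some union
  $U=\bigcup_{\alpha<\kappa}N_\alpha$ of $\pi$-null sets is not null. Removing
  from each $N_\alpha$ its predecessors, we may take these sets disjoint. Then
  \[
    S\longmapsto\pi\Bigl(\bigcup_{\alpha\in S}N_\alpha\Bigr)\Big/\pi(U)
  \]
  is a probability measure on $\Pow(\kappa)$ that vanishes on singletons. By
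  minimality of $\kappa$, any union of fewer than $\kappa$ of its null sets is
  null. Hence $\kappa$ is real-valued measurable, a contradiction.

  (b) No countable set carries a probability measure vanishing on singletons.
  Suppose that $\Pow(\omega_1)$ carries one. Choose injections
  $e_\beta\colon\beta\to\N$ for $\beta<\omega_1$, and put
  $A_{\alpha,n}=\{\beta:\alpha<\beta<\omega_1,\ e_\beta(\alpha)=n\}$. For fixed
  $n$ these sets are disjoint, so only countably many of them have positive
  measure. Hence there is an $\alpha$ for which every $A_{\alpha,n}$ is null.
  But $\bigcup_nA_{\alpha,n}$ has countable complement in $\omega_1$, and
  therefore has measure one.
\end{proof}

We now introduce the weights. Fix a dense set $D\subseteq\Y$ with
$|D|=\dens(\Y)$, and a well-ordering $<$ of $D$. For $a\in D$ and $y\in\Y$, set
\begin{equation}\label{eq:weights}
  r_a(y)=\inf\bigl(\{1\}\cup\{d(y,b):b<a\}\bigr),
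  \qquad
  w_a(y)=\bigl(r_a(y)-d(y,a)\bigr)^+.
\end{equation}
A sum of nonnegative terms over an arbitrary index set means the supremum of
its finite partial sums.

\begin{lemma}\label{lem:records}
  Each $w_a$ is continuous, and every $y\in\Y$ satisfies
  \[
    \sum_{a\in D}w_a(y)\le1
    \qquad\text{and}\qquad
    y\in\overline{\{a\in D:w_a(y)>0\}}.
  \]
\end{lemma}

\begin{proof}
  As an infimum of nonnegative $1$-Lipschitz functions, $r_a$ is $1$-Lipschitz,
  so $w_a$ is continuous. The number $w_a(y)$ is the length of the possibly
  empty interval $\{t:d(y,a)<t<r_a(y)\}\subseteq(0,1)$. These intervals are
  disjoint, because $r_a(y)\le d(y,b)$ for $b<a$. This bounds the sum. Finally,
  given $0<\varepsilon<1$, let $a$ be the first point of $D$ with
  $d(y,a)<\varepsilon$. Then $r_a(y)\ge\varepsilon$, so $w_a(y)>0$.
\end{proof}

\begin{theorem}\label{thm:target}
  Let $\mu$ be $\sigma$-finite, and let $\dens(\Y)$ lie below every real-valued
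  measurable cardinal. Then $G$ is strongly measurable.
\end{theorem}

\begin{proof}
  Strong measurability depends on $\mu$ only through its null sets. We may thus
  assume that $\mu$ is finite: if $\X=\bigcup_n\X_n$ with $\mu(\X_n)<\infty$,
  replace $\mu$ by $\sum_n2^{-n}\mu(\,\cdot\cap\X_n)/(1+\mu(\X_n))$.

  For any $E\subseteq D$, the function $W_E=\sum_{a\in E}w_a$ takes values in
  $[0,1]$. It is a supremum of continuous functions, so the sets $\{W_E>t\}$ are
  open and $W_E$ is Borel. We may therefore define
  \begin{equation}\label{eq:pi}
    \pi(E)=\int_\X W_E(G(x))\,\mu(dx),\qquad E\subseteq D.
  \end{equation}
  For disjoint $E_1,E_2,\dots$ we have $W_{\bigcup_nE_n}=\sum_nW_{E_n}$, so
  $\pi$ is a finite measure on $\Pow(D)$ by monotone convergence.

  Lemma~\ref{lem:ulam}(a) gives a countable $C\subseteq D$ with
  $\pi(D\setminus C)=0$. Hence $W_{D\setminus C}(G(x))=0$ for almost every $x$.
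  For each such $x$, every $a$ with $w_a(G(x))>0$ belongs to $C$, and so
  $G(x)\in\overline C$ by Lemma~\ref{lem:records}. Now apply
  Theorem~\ref{thm:range}.
\end{proof}

If there are no real-valued measurable cardinals, the hypothesis on $\Y$ is
vacuous. If CH holds and $\dens(\Y)\le\mathfrak c=\aleph_1$, it follows from
Lemma~\ref{lem:ulam}(b). This completes the proof of Theorem~\ref{thm:main}.

\begin{remark}
  The measure $\pi$ detects strong measurability exactly. For finite $\mu$ and
  with no assumption on $\dens(\Y)$, the map $G$ is strongly measurable if and
  only if the measure \eqref{eq:pi} vanishes outside a countable set.
  Sufficiency was just proved. For necessity, let $S$ be countable with
  $G(x)\in\overline S$ almost everywhere. The set
  $C=\{a\in D:w_a(s)>0\text{ for some }s\in S\}$ is countable, because the
  weights are summable at each $s$. For $a\notin C$, continuity makes $w_a$
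  vanish on $\overline S$. Hence $\pi(D\setminus C)=0$.
\end{remark}

\end{document}
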